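\documentclass[11pt]{article}
\usepackage{amsthm,amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\numberwithin{equation}{section}

\def\bE{\mathbb{E}}
\def\bP{\mathbb{P}}
\def\bR{\mathbb{R}}
\def\bZ{\mathbb{Z}}
\def\cB{\mathcal{B}}
\def\cH{\mathcal{H}}
\def\ii{\mathrm{i}}
\def\eps{\varepsilon}
\newcommand{\wh}{\widehat}
\newcommand{\dif}{\,\mathrm{d}}

\title{Minimal sample size for drift estimation in the stochastic heat equation driven by space-only noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle
\vspace{-2em}

{\footnotesize
\begin{tabular}{l@{} p{350pt}}
\hline \\[-.2em]
\textsc{Abstract}: \ &
We find the least number of exact point values from which the drift of the stochastic heat equation, with additive space-only Gaussian noise and zero initial data, can be estimated to arbitrary accuracy when the observer is free to place the points. On the line, seven values suffice and six do not, even if they are chosen adaptively and the volatility is known. On $\bR^d$, for white or power-law noise giving a function-valued solution, the number is $2d+5$. On an interval with Dirichlet conditions, white noise and a finite time horizon, it is five. For the fractional Laplacian of order $\alpha$ on $\bR^d$, a finite number suffices if and only if $\alpha$ is rational; on the line it is $4p+q+2$, where $\alpha/2=p/q$ in lowest terms. For the heat equation on the line, seven values taken in a compact window of positive times, with Gaussian errors of size $\eps$, give the minimax rate $\eps^{2/5}$ in probability.
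\\[0.5em]
\textsc{Keywords:} \ & SPDEs, space-only noise, parameter estimation, discrete sampling, adaptive design, lower bounds, finite differences, fractional Laplacian. \\
\textsc{MSC2020:} \ & Primary 60H15; Secondary 62M40, 62K05, 65D25\\[1em]
\hline
\end{tabular}
}

\section{Introduction}\label{sec:intro}

Inference for stochastic partial differential equations (SPDEs) from point values of the solution is normally studied as the number of values tends to infinity. See the survey \cite{C}, the papers \cite{CH,BT}, and \cite{HT} for lower bounds on space-time grids. This paper concerns a model in which the number of values need not grow. We consider
\begin{equation}\label{eq:spde}
\begin{cases}
\partial_t u(t,x)=-\theta(-\Delta)^{\alpha/2}u(t,x)+\sigma\dot W(x), & t>0,\ x\in G,\\
u(0,x)=0, & x\in G,
\end{cases}
\end{equation}
where $\theta>0$ is the drift, $\sigma\neq0$ is the volatility, the order $\alpha>0$ is known, and $\dot W$ is an unobserved Gaussian noise that does not depend on time. The basic example is the heat equation, $\alpha=2$, with white noise on $G=\bR$ or $G=(0,\pi)$.

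The statistical study of this model was begun by Cialenco, Kim and Lototsky \cite{CKL}. They showed that on a bounded domain one Fourier mode, observed at two times, determines $\theta$ exactly. A Fourier mode, however, involves the solution at every site. Cialenco and Kim \cite{CK} therefore considered values at $N$ sites and finitely many times, and estimated either parameter, given the other, at rate $N^{-1/2}$. They observed that placing the sites in tight clusters changes the behavior of their estimators. On $(0,\pi)$ they also estimated $\theta$ without knowing $\sigma$, again as $N\to\infty$, and they left the corresponding question on the line open \cite[Section~5]{CK}.

We ask how far the sample size can be reduced by a good choice of points. Differentiating the heat equation in time removes the noise and gives $u_{tt}=\theta u_{txx}$. This suggests the estimator
\begin{equation}\label{eq:seven}
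\wh\theta_h=\frac{2h\,[u(t_0+h,x_0)-2u(t_0,x_0)+u(t_0-h,x_0)]}{g(x_0+h)-2g(x_0)+g(x_0-h)},
\qquad g(x):=u(t_0+h,x)-u(t_0-h,x).
\end{equation}
It uses seven values, does not involve $\sigma$, and is consistent as $h\to0$. That is easy to check. The difficulty is to decide whether fewer values could do. The points may live on many different scales, they may approach the initial time, where the solution is known, and each may be chosen in the light of the earlier values.

We obtain four \textbf{main results}. \textbf{First}, on the line seven is the minimum: with six values no procedure is consistent, even an adaptive one that knows $\sigma$. On $\bR^d$, for the power-law noises defined in Section~\ref{sec:analytic}, the minimum is $2d+5$ (Theorem~\ref{th:main}). Distinguishing between two given drifts takes exactly one value fewer (Theorem~\ref{th:test}). \textbf{Second}, for the fractional equation on $\bR^d$ the answer depends on the arithmetic of $\alpha$. If $\alpha$ is irrational, no finite number of values suffices. If $\alpha/2=p/q$ in lowest terms, a finite number does, and we find the minimum when $d\le2$ or $p=1$ (Theorem~\ref{th:main}). \textbf{Third}, for the heat equation on the line, we add Gaussian errors of size $\eps$ to the seven values and confine the times to a compact subinterval of $(0,\infty)$. The optimal rate in probability is then $\eps^{2/5}$, and \eqref{eq:seven} attains it (Theorem~\ref{th:rate}). \textbf{Fourth}, for the heat equation with white noise on $(0,\pi)$, Dirichlet conditions and a finite horizon, the minimum is five. It returns to seven if the sites must stay away from the boundary (Theorem~\ref{th:bounded}).

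To our knowledge, none of these thresholds was known. Recent sharp results for smooth Gaussian fields, such as \cite{QBL}, concern growing samples. Finite measurement counts for deterministic inverse problems, including heat conduction, are given in \cite{ASS}; there the random input is known to the observer, and the counts are sufficient conditions. Sparse and optimal difference formulas on given sets of nodes are studied in \cite{Sei,DS}.

The lower bounds come from rescaling a sequence of designs around its dominant cluster. A cluster of $n$ points turns into an $n$-dimensional space of differential operators, and the data can separate values of $\theta$ only if one of these operators annihilates all solutions of the homogeneous equation. We then count dimensions. The ingredients that we borrow are Kergin interpolation \cite{Ker,Mic}, the description of coalescing points by spaces of polynomials closed under differentiation \cite{dBR}, the counting of partial derivatives used to bound Waring ranks \cite{IK,Rez}, and the treatment of adaptive Gaussian observations in \cite{TWW}. Section~\ref{sec:analytic} contains the deterministic estimates and Section~\ref{sec:stats} the statistical results. Section~\ref{sec:conclusion} discusses consequences and limitations, and the longer proofs are in the appendix.

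\section{Analytical properties of the solution}\label{sec:analytic}

Until Section~\ref{sec:bounded} we take $G=\bR^d$. The noise is centered Gaussian with
\[
\bE\,\dot W(\varphi)^2=(2\pi)^{-d}\int_{\bR^d}|\wh\varphi(\omega)|^2|\omega|^{\beta-d}\dif\omega,\qquad 0<\beta<2\alpha .
\]
White noise corresponds to $\beta=d$, and the condition $\beta<2\alpha$ makes the solution function-valued. The drift belongs to $\Theta=[\theta_-,\theta_+]$, where $0<\theta_-<\theta_+$, and $\lambda$ is the uniform distribution on $\Theta$. Constants $c,C>0$ may depend on the fixed data of the problem and on the number of sampling points, but not on their positions or on $\theta\in\Theta$. For rational $\alpha$ we write $\alpha/2=p/q$ in lowest terms and put
\[
L:=\binom{p+d}{d}+\binom{p+d-1}{d},\qquad
\Psi_\theta(\tau,\xi):=\tau^q-(-1)^{p+q}\theta^q|\xi|^{2p},
\]
where $|\xi|^2$ is the polynomial $\xi_1^2+\dots+\xi_d^2$. For the heat equation on the line, $p=q=1$, $L=3$ and $\Psi_\theta=\tau-\theta\xi^2$.

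A \emph{design} is a finite set $D$ of points $z_i=(t_i,x_i)\in(0,\infty)\times\bR^d$. For a real measure $m=\sum_ic_i\delta_{z_i}$ on $D$, let $m(f)=\sum_ic_if(z_i)$, $|m|=\sum_i|c_i|$, and
\[
F_\theta m(\omega):=\sum_ic_ie^{\ii\omega\cdot x_i}\big(1-e^{-\theta t_i|\omega|^\alpha}\big).
\]
The mild solution $u(t)=\sigma\int_0^te^{-\theta s(-\Delta)^{\alpha/2}}\dot W\dif s$ is the centered Gaussian field with
\begin{equation}\label{eq:var}
\bE\,m(u)^2=\frac{\sigma^2}{\theta^2}\|m\|_\theta^2,\qquad
\|m\|_\theta:=\|F_\theta m\|_{\cH},\qquad
\cH:=L^2\big((2\pi)^{-d}|\omega|^{\beta-d-2\alpha}\dif\omega\big).
\end{equation}

\begin{lemma}\label{lem:w}
The field $w=\partial_tu$ is infinitely differentiable in mean square on $(0,\infty)\times\bR^d$. Each derivative is bounded in mean square on compact sets, uniformly in $\theta\in\Theta$. If $\alpha/2=p/q$, then $\partial_t^qw=(-\theta)^q(-\Delta)^pw$, and at each point the variance of $\Delta^pw$ is bounded below on $\Theta$.
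\end{lemma}
\begin{proof}
The spectral kernel of $w(t,x)$ is $\sigma e^{\ii\omega\cdot x-\theta t|\omega|^\alpha}$. Derivatives in $t$ and $x$ multiply it by $-\theta|\omega|^\alpha$ and $\ii\omega$. All claims follow by dominated convergence.
\end{proof}

To measure how strongly the variances \eqref{eq:var} react to the drift, we define
\[
S(m):=\sup_{\theta\in\Theta}\|\partial_\theta F_\theta m\|_\cH,\qquad
\kappa_\theta(D):=\sup\big\{S(m)/\|m\|_\theta:\ m\neq0\text{ a measure on }D\big\}.
\]
Then
\begin{equation}\label{eq:lip}
\big|\|m\|_{\theta'}-\|m\|_\theta\big|\le|\theta'-\theta|\,S(m).
\end{equation}
Our aim is to bound $\kappa_\theta(D)$ uniformly over all small designs. We need three lemmas, which are proved in Appendix~\ref{app:lemmas}. The first implies in particular that $\|m\|_\theta>0$ for $m\ne0$.

\begin{lemma}\label{lem:indep}
Let $\theta>0$, and let $R,R_k$ be complex polynomials in $(\tau,\xi)$.

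(i) If $(t_k,x_k)$ are finitely many distinct points of $[0,\infty)\times\bR^d$ and
\[
\sum_kR_k(-\theta|\omega|^\alpha,\ii\omega)\,e^{\ii\omega\cdot x_k-\theta t_k|\omega|^\alpha}=0\quad\text{for all }\omega\ne0,
\]
then each summand vanishes identically.

(ii) If $R\neq0$ and $R(-\theta|\omega|^\alpha,\ii\omega)=0$ for all $\omega\neq0$, then $\alpha$ is rational and $\Psi_\theta$ divides $R$.
\end{lemma}

Fix $n$. For a measure $m$ with at most $n$ atoms in a Euclidean space and a base point $z$, define the \emph{moment norm} and the \emph{symbol} of $m$ at $z$ by
\[
[m]:=\max_{|a|<n}\big|m((\cdot-z)^a)\big|,\qquad R_m(\zeta):=\sum_{|a|<n}m((\cdot-z)^a)\frac{\zeta^a}{a!},
\]
where $a$ is a multi-index. A linear space of real polynomials is called \emph{invariant} if it is closed under partial differentiation.

\begin{lemma}\label{lem:coalesce}
(i) If the atoms of $m$ lie in the closed ball $U$ of radius $\rho\le1$ about $z$, then
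\[
|m(f)-R_m(\partial)f(z)|\le C\rho\,[m]\,\|f\|_{C^n(U)},\qquad\text{and hence}\qquad |m(f)|\le C[m]\,\|f\|_{C^n(U)}.
\]
(ii) Let $X_j$ be sets of $n'\le n$ points, whose distances to base points $z_j$ tend to zero. Along a subsequence, the spaces of symbols of measures on $X_j$ converge to an invariant space of dimension $n'$.
\end{lemma}

\begin{lemma}\label{lem:dim}
(i) An invariant space of polynomials in $\xi$ that contains a nonzero multiple of $|\xi|^{2p}$ has dimension at least $L$.

(ii) Let $V$ be a finite-dimensional invariant space of polynomials in $(\tau,\xi)$, and let $k\in\{0,1\}$. If $V$ contains a nonzero multiple of $\tau^k\Psi_\theta$ for some $\theta>0$, then $\dim V\ge(k+1)L$. If it does so for infinitely many $\theta>0$, then $\dim V\ge(k+1)L+q$.
\end{lemma}

We now describe the ways in which designs can degenerate. For $z'=(t',x')$, the map $\Lambda_{z'}(t,x):=(t/t',(t')^{-1/\alpha}(x-x'))$ sends $z'$ to $o:=(1,0)$. It acts on measures by moving their atoms, and a change of variables gives
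\begin{equation}\label{eq:scaling}
\|m\|_\theta=(t')^\gamma\|\Lambda_{z'}m\|_\theta,\qquad S(m)=(t')^\gamma S(\Lambda_{z'}m),\qquad\gamma:=1-\frac{\beta}{2\alpha}\in(0,1).
\end{equation}
Let $D_j=\{z_1^j,\dots,z_n^j\}$ be designs of $n$ points; we often omit the index $j$. Pass to a subsequence along which every $\Lambda_{z_i}z_k$ converges in $[0,\infty]\times(\bR^d\cup\{\infty\})$. Declare $i$ and $k$ equivalent if the limit is $o$. This is an equivalence relation, and its classes are the \emph{clusters}. In each cluster $A$ choose a point $z_A=(t_A,x_A)$, and write $\Lambda_A=\Lambda_{z_A}$. By Lemma~\ref{lem:coalesce}, along a further subsequence the symbols at $o$ of measures on the rescaled cluster converge to an invariant space $V_A$ with $\dim V_A=|A|$. A sequence with these properties is called \emph{prepared}.

The next result is the main technical step.

\begin{proposition}\label{prop:key}
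Let $(D_j)$ be prepared, let $\theta_j\to\theta$ in $\Theta$, and suppose that $\kappa_{\theta_j}(D_j)\to\infty$. Then $\alpha$ is rational, and there is a cluster $A$ for which one of the following holds:
\begin{itemize}
\item[(a)] $V_A$ contains a nonzero multiple of $\tau\Psi_\theta$;
\item[(b)] $V_A$ contains a nonzero multiple of $\Psi_\theta$, and at least $L$ points lie outside $A$.
\end{itemize}
If all times stay in a compact subset of $(0,\infty)$, one may add in (b) that $V_B$ contains a nonzero multiple of $\Psi_\theta$ for a second cluster $B$.
\end{proposition}
\begin{proof}
See Appendix~\ref{app:key}.
\end{proof}

The two alternatives reflect the two terms in $F_\theta m$. The factor $\Psi_\theta$ annihilates the term that depends on time. The other term must be removed either by a time derivative, as in (a), or by further points above the same site, as in (b).

\begin{theorem}\label{th:kappa}
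(i) If $\alpha$ is irrational, or if $n<2L+q$, then
\[
\lim_{K\to\infty}\ \sup_{|D|\le n}\lambda\{\theta:\kappa_\theta(D)>K\}=0 .
\]
(ii) If $\alpha$ is irrational, or if $n<2L$, then $\sup_{|D|\le n}\sup_{\theta\in\Theta}\kappa_\theta(D)<\infty$.
\end{theorem}
\begin{proof}
If (i) fails, there are $\eta>0$, $K_j\to\infty$ and a prepared sequence $(D_j)$ with $|D_j|\le n$ such that $E_j=\{\theta:\kappa_\theta(D_j)>K_j\}$ has measure at least $\eta$. Along a subsequence the closures of $E_j$ converge in the Hausdorff metric to a compact set $E$. Every neighborhood of $E$ eventually contains $E_j$, so $\lambda(E)\ge\eta$ and $E$ is infinite.

Each $\theta\in E$ is the limit of a sequence $\theta_j\in E_j$, so Proposition~\ref{prop:key} applies to it. Thus $\alpha$ is rational, and the same cluster $A$ and the same alternative occur for infinitely many $\theta$. By Lemma~\ref{lem:dim}, in case (a) we have $|A|\ge2L+q$. In case (b) we have $|A|\ge L+q$, and there are $L$ further points. Both contradict $n<2L+q$.

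If (ii) fails, Proposition~\ref{prop:key} applies to at least one $\theta$. Then $\alpha$ is rational, and the first bound in Lemma~\ref{lem:dim}(ii) gives $n\ge2L$ in both cases.
\end{proof}

\section{Statistical analysis}\label{sec:stats}

An \emph{$n$-point procedure} observes
\[
Y_k=u(z_k)+\eps Z_k,\qquad k=1,\dots,n,
\]
where $\eps\ge0$ and the $Z_k$ are independent standard normal variables, independent of $u$. The point $z_k$ may be any measurable function of $Y_1,\dots,Y_{k-1}$ and of an independent random seed. The estimator $\wh\theta$, or the test, is a measurable function of the seed and all the observations. When $\eps=0$ we may assume that the points are distinct, since a repeated measurement adds nothing. In all lower bounds $\sigma$ and $\eps$ are known to the observer. We write $\bP_\theta$ for the law of the data.

We first record some facts about the likelihood. For the first $k$ points actually chosen, define the matrix $\Sigma_\theta$ by
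\begin{equation}\label{eq:Sigma}
c^\top\Sigma_\theta c=\sigma^2\theta^{-2}\|m_c\|_\theta^2+\eps^2\sum_{i\le k}c_i^2,\qquad m_c:=\sum_{i\le k}c_i\delta_{z_i}.
\end{equation}
By induction on $k$, the conditional law of $u$ given the past is the same Gaussian law as if the points already chosen had been fixed in advance; cf.\ \cite[Chapter~6]{TWW}. The likelihood is therefore the same product of one-step normal densities as for a fixed design, and the standardized innovations are independent standard normal. That is, given the seed, $Y=(Y_1,\dots,Y_k)$ has density
\[
\ell_k(\theta)=(2\pi)^{-k/2}(\det\Sigma_\theta)^{-1/2}e^{-Q_k/2},\qquad Q_k:=Y^\top\Sigma_\theta^{-1}Y,
\]
and $Q_k$ has the $\chi^2_k$ distribution under $\bP_\theta$. Consequently,
\begin{equation}\label{eq:compare}
C^{-1}\Sigma_\theta\le\Sigma_{\theta'}\le C\Sigma_\theta\quad\Longrightarrow\quad\ell_k(\theta')\ge C^{-k/2}e^{-CQ_k/2}\ell_k(\theta).
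\end{equation}

Now draw $\theta$ from $\lambda$, and let $\bP$ be the joint law of $\theta$ and the data. Let $f_k:=\ell_k(\theta)/\int\ell_k\dif\lambda$ be the posterior density at the true parameter. If a random set $E\subset\Theta$ is determined by the seed and $Y_1,\dots,Y_k$, and $\lambda(E)\le\delta$, then conditioning on these data gives
\begin{equation}\label{eq:small}
\bP(\theta\in E)\le\bP(f_k>M)+M\delta\qquad\text{for every }M>0 .
\end{equation}

An adaptive observer could try to choose a design whose exceptional set $\{\kappa_\cdot(D)>K\}$ contains the true drift. The next lemma shows that this attempt fails.

\begin{lemma}\label{lem:tight}
If $\alpha$ is irrational, or if $n<2L+q$, then $f_n$ is bounded in probability, uniformly over all $n$-point procedures and all $\eps\ge0$.
\end{lemma}
\begin{proof}
We have $f_0=1$. Assume the claim for $f_{k-1}$, where $k\le n$, and fix $\eta>0$. The set $D$ of the first $k$ points is determined by the seed and the first $k-1$ observations, and hence so is $E=\{\theta':\kappa_{\theta'}(D)>K\}$. By Theorem~\ref{th:kappa}(i) and \eqref{eq:small}, we can choose $K$, independently of the procedure and of $\eps$, such that $\lambda(E)\le1/2$ and $\bP(\theta\in E)\le\eta$.

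By \eqref{eq:lip}, the norms $\|\cdot\|_{\theta'}$ with $\theta'\notin E$ are equivalent on the measures on $D$, with constant $1+K\theta_+$. So on the event $\{\theta\notin E\}$ we may apply \eqref{eq:compare} to all $\theta'\notin E$, with $C=C(K)$. This gives $f_k\le2C^{k/2}e^{CQ_k/2}$. Since $Q_k$ is $\chi_k^2$ and $\eta$ is arbitrary, the claim holds for $f_k$.
\end{proof}

\subsection{Exact observations of $u$}\label{sec:exact}

Let $\eps=0$. We denote by $n^*$ the least $n$ for which there is a sequence of $n$-point procedures whose estimators converge to $\theta$ in $\bP_\theta$-probability for every $\theta\in\Theta$. If there is no such $n$, we put $n^*=\infty$.

\begin{theorem}\label{th:main}
Let $G=\bR^d$ and $0<\beta<2\alpha$.

(i) If $\alpha$ is irrational, then $n^*=\infty$.

(ii) If $\alpha/2=p/q$ in lowest terms, then $2L+q\le n^*\le2(2p+1)^d+q$. Moreover, $n^*=2L+q$ if $d\le2$ or $p=1$. In particular,
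\[
n^*=2d+5\ \text{ if }\alpha=2,\qquad n^*=4p+q+2\ \text{ if }d=1,\qquad n^*=2(p+1)^2+q\ \text{ if }d=2 .
\]
The upper bounds are attained by deterministic designs and by estimators that do not use $\sigma$. The lower bounds hold in the following stronger form: if $\alpha$ is irrational or $n<2L+q$, then
\begin{equation}\label{eq:strong}
\lim_{\delta\to0}\ \sup\int_\Theta\bP_\theta\big(|\wh\theta-\theta|\le\delta\big)\,\lambda(\mathrm d\theta)=0,
\end{equation}
where the supremum is over all $n$-point procedures.
\end{theorem}
\begin{proof}
Apply \eqref{eq:small} to $E=\Theta\cap[\wh\theta-\delta,\wh\theta+\delta]$ and use Lemma~\ref{lem:tight}. This proves \eqref{eq:strong}. Along a consistent sequence the integral in \eqref{eq:strong} would tend to one for each $\delta$, so the lower bounds follow.

For the upper bounds, Lemma~\ref{lem:stencil} provides nodes $y_1=0,y_2,\dots,y_{L'}$ and nonzero weights $c_l$ such that $\sum_lc_lf(y_l)=\Delta^pf(0)$ for all polynomials of degree at most $2p$. Here $L'\le(2p+1)^d$, and $L'\le L$ if $d\le2$ or $p=1$. Fix $t_0>0$ and put
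\begin{align*}
A_h&:=h^{-q-1}\sum_{i=0}^{q+1}(-1)^{q+1-i}\binom{q+1}{i}u(t_0+ih,0),\\
B_h&:=h^{-2p-1}\sum_{l=1}^{L'}c_l\big[u(t_0+h,hy_l)-u(t_0,hy_l)\big].
\end{align*}
Together they use $2L'+q$ values. Write each time increment of $u$ as an integral of $w$. Taylor's formula and Lemma~\ref{lem:w} give $A_h=\partial_t^qw(t_0,0)+O(h)$ and $B_h=\Delta^pw(t_0,0)+O(h)$ in mean square. Since $\Delta^pw(t_0,0)\ne0$ almost surely, $|A_h/B_h|^{1/q}\to\theta$ in probability as $h\to0$.
\end{proof}

The exceptional values of $\theta$ in Theorem~\ref{th:kappa}(i) do occur. A design can be tuned to one drift, and this makes testing cheaper than estimation.

\begin{theorem}\label{th:test}
Let $G=\bR^d$, $\alpha=2$, $0<\beta<4$ and $\eps=0$, and let $\theta_0\neq\theta_1$ belong to $\Theta$. The sum of the two error probabilities for testing $\theta_0$ against $\theta_1$ can be made arbitrarily small with an $n$-point procedure if and only if $n\ge2d+4$.
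\end{theorem}
\begin{proof}
Here $2L=2d+4$. If $n<2L$, Theorem~\ref{th:kappa}(ii) and \eqref{eq:lip} show that \eqref{eq:compare} holds with one constant $C\ge1$ for all designs. The sum of the errors is at least the integral of $\min(\ell_n(\theta_0),\ell_n(\theta_1))$, and so at least $\bE_{\theta_0}C^{-n/2}e^{-CQ_n/2}=(C+C^2)^{-n/2}$.

Conversely, the field $v(t,x)=u(t+1,x)-u(t,x)$ is smooth in mean square and satisfies $v_t=\theta\Delta v$. Take the nodes and weights of the previous proof, with $p=1$, and set
\[
T_h:=h^{-2}\Big[c_1v\Big(t_0-\frac{h^2}{c_1\theta_0},0\Big)+\sum_{l\ge2}c_lv(t_0,hy_l)\Big]=\Big(1-\frac\theta{\theta_0}\Big)\Delta v(t_0,0)+O(h).
\]
This uses at most $2d+4$ values, and $\Delta v(t_0,0)$ has positive variance. Reject $\theta_0$ if $|T_h|>\sqrt h$. Both error probabilities tend to zero with $h$.
\end{proof}

\subsection{Noisy observations of $u$}\label{sec:noisy}

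In this subsection $d=1$, $\alpha=2$ and $0<\beta<4$, and all times belong to a fixed window $[T_0,T]$ with $0<T_0<T$. The estimator \eqref{eq:seven} has a discretization error of order $h^2$, and it amplifies the measurement errors by $h^{-3}$. The next inequality shows that no other arrangement of seven points achieves a better balance, except for a small set of drifts.

\begin{proposition}\label{prop:interp}
Let $E(D,K)$ be the set of $\theta\in\Theta$ for which the inequality
\begin{equation}\label{eq:interp}
S(m)\le K\,\|m\|_\theta^{3/5}\,|m|^{2/5}
\end{equation}
fails for some measure $m$ on $D$. Then $\lambda(E(D,K))\to0$ as $K\to\infty$, uniformly over the designs $D\subset[T_0,T]\times\bR$ with at most seven points.
\end{proposition}
\begin{proof}
See Appendix~\ref{app:interp}.
\end{proof}

\begin{theorem}\label{th:rate}
Let $G=\bR$, $\alpha=2$ and $0<\beta<4$.

(i) Compute \eqref{eq:seven} from the noisy values, with $t_0\in(T_0,T)$ and $h=\eps^{1/5}$. For all sufficiently small $\eps>0$ and all $K\ge1$,
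\[
\sup_{\theta\in\Theta}\bP_\theta\big(|\wh\theta_h-\theta|>K\eps^{2/5}\big)\le CK^{-1/2}.
\]
(ii) With the supremum taken over all $\eps\in(0,1]$ and all seven-point procedures with times in $[T_0,T]$,
\[
\lim_{\delta\to0}\ \sup\int_\Theta\bP_\theta\big(|\wh\theta-\theta|\le\delta\eps^{2/5}\big)\,\lambda(\mathrm d\theta)=0 .
\]
\end{theorem}
\begin{proof}
(i) Let $A_h$ and $B_h$ be the numerator and the denominator of \eqref{eq:seven}, divided by $2h^3$. The differences are centered, so $A_h$ and $B_h$ differ from $w_t(t_0,x_0)$ and $w_{xx}(t_0,x_0)$ by $O(h^2+\eps h^{-3})=O(\eps^{2/5})$ in mean square. By Lemma~\ref{lem:w}, $A_h-\theta B_h=O(\eps^{2/5})$ in mean square, and $B_h$ is Gaussian with variance bounded below. The probability in question is at most
\[
\bP_\theta\big(|A_h-\theta B_h|>K^{1/2}\eps^{2/5}\big)+\bP_\theta\big(|B_h|<K^{-1/2}\big)\le CK^{-1/2}.
\]

(ii) Fix $\eta>0$. The whole design $D$ is determined by the seed and the first six observations. By Lemma~\ref{lem:tight} with $n=6$, Proposition~\ref{prop:interp} and \eqref{eq:small}, there is a $K$, independent of $\eps$ and of the procedure, such that $\bP(\theta\in E(D,K))\le\eta$.

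Suppose that $\theta\notin E(D,K)$, and let $N_\theta(c)=(c^\top\Sigma_\theta c)^{1/2}$. By \eqref{eq:Sigma}, both $\|m_c\|_\theta$ and $\eps|m_c|$ are at most $CN_\theta(c)$. Hence \eqref{eq:lip} and \eqref{eq:interp} give
\[
|N_{\theta'}(c)-N_\theta(c)|\le C|\theta'-\theta|\big(S(m_c)+\|m_c\|_\theta\big)\le C_K|\theta'-\theta|\,\eps^{-2/5}N_\theta(c).
\]
So \eqref{eq:compare} holds with $C=4$ for $\theta'$ in a set of $\lambda$-measure at least $c_K\eps^{2/5}$, and $\eps^{2/5}f_7\le C_Ke^{2Q_7}$. It follows that $\eps^{2/5}f_7$ is uniformly bounded in probability. The claim now follows from \eqref{eq:small}.
\end{proof}

\subsection{The case of bounded domain}\label{sec:bounded}

Let $G=(0,\pi)$ and $\alpha=2$, with white noise and Dirichlet boundary conditions. Then, as in \cite{CKL,CK},
\begin{equation}\label{eq:series}
u(t,x)=\sqrt{\frac2\pi}\,\frac\sigma\theta\sum_{k\ge1}\frac{1-e^{-\theta k^2t}}{k^2}\sin(kx)\,W_k,
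\end{equation}
with independent standard normal $W_k$. The estimators of \cite{CK} have the same form on the interval as on the line. The minimal sample sizes are different.

\begin{theorem}\label{th:bounded}
For the field \eqref{eq:series}, observed exactly at points of $(0,T]\times(0,\pi)$, where $T<\infty$, we have $n^*=5$. If the sites must also lie in a fixed compact subinterval of $(0,\pi)$ of positive length, then $n^*=7$. In both cases \eqref{eq:strong} holds for $n<n^*$.
\end{theorem}
\begin{proof}
By \eqref{eq:series}, $w=u_t$ extends to a field on $(0,\infty)\times\bR$ that is smooth in mean square, odd in $x$, and satisfies $w_t=\theta w_{xx}$. The variables $w_{xx}(t_0,x_0)$, for $x_0\in(0,\pi)$, and $w_{xxx}(t_0,0)$ have positive variance. Thus \eqref{eq:seven} is consistent at every interior site.

Now take $x_0=h$ in \eqref{eq:seven}. Two of the seven values lie on the boundary and are known to vanish, so only five are measured. After division by $2h^4$, the numerator and the denominator converge in mean square to $w_{tx}(t_0,0)=\theta w_{xxx}(t_0,0)$ and $w_{xxx}(t_0,0)$. This estimator is therefore consistent too.

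The lower bounds are proved in Appendix~\ref{app:bounded}.
\end{proof}

\section{Concluding remarks}\label{sec:conclusion}

The two parameters of \eqref{eq:spde} behave very differently. For exact observations $\Sigma_\theta$ is proportional to $\sigma^2$, so the first half of the proof of Theorem~\ref{th:test} shows that no fixed number of values separates two volatilities with vanishing error. A growing sample, as in \cite{CK}, is thus necessary for $\sigma$, whereas seven values suffice for $\theta$. The estimators of $\sigma^2$ in \cite{CK} are $\theta^2$ times a statistic. Substituting \eqref{eq:seven} with $h=1/N$ changes them by a factor $1+O_{\bP}(N^{-2})$. This gives joint estimation on the whole line, at the price of three observation times that approach each other.

The number $n^*$ is not locally bounded as a function of $\alpha$. On the line it equals $8$, $18$, $98$ and $7$ for $\alpha=1$, $1.5$, $1.9$ and $2$. This is a feature of exact observations. With measurement errors, we have found the optimal rate only in the setting of Theorem~\ref{th:rate}; the rate for more than seven points, or for times approaching zero, is not determined here. For $d\ge3$ and $p\ge2$, Theorem~\ref{th:main} gives only bounds on $n^*$. The lower one is attained whenever $\Delta^p$ has a difference formula with $L$ nodes.

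\appendix
\section{Appendix}

\subsection{Proofs of the lemmas from Section~\ref{sec:analytic}}\label{app:lemmas}

\begin{proof}[Proof of Lemma~\ref{lem:indep}]
(i) The functions $r^se^{\ii br-\theta tr^\alpha}$ of $r>0$, with distinct real triples $(s,b,t)$, are linearly independent. Indeed, in a nontrivial relation take the smallest $t$ that occurs, and then the largest $s$ that occurs with this $t$. Dividing by $r^se^{-\theta tr^\alpha}$ shows that a nontrivial sum $\sum_bc_be^{\ii br}$ tends to zero as $r\to\infty$. Averaging it against $e^{-\ii br}$ gives a contradiction.

Apply this with $\omega=rv$, where $v$ is a unit vector such that $v\cdot x_k\ne v\cdot x_l$ whenever $x_k\ne x_l$. Each summand vanishes on this ray, and such directions are dense.

(ii) Write $R=\sum_{j,k}\tau^jR_{jk}(\xi)$, with $R_{jk}$ homogeneous of degree $k$. After the substitution, the $(j,k)$ term is homogeneous of degree $\alpha j+k$ in $\omega$. If $\alpha$ is irrational, these degrees are distinct, which forces $R=0$.

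Let $\alpha/2=p/q$. The substitution annihilates $\Psi_\theta$, so it annihilates the remainder of $R$ on division by $\Psi_\theta$, in which $j<q$. Replacing $\omega$ by $-\omega$, we may treat even and odd $k$ separately. If $\alpha j+k=\alpha j'+k'$ and $k-k'$ is even, then $q$ divides $j-j'$, and so $(j,k)=(j',k')$. The degrees are again distinct, and the remainder is zero.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:coalesce}]
(i) List the atoms as $y_0,\dots,y_{n-1}$, with repetitions if necessary. The Kergin interpolant
\[
\Pi f(y)=\sum_{k=0}^{n-1}\int_{s_i\ge0,\ s_1+\dots+s_k\le1}D^kf\Big(y_0+\sum_{i=1}^ks_i(y_i-y_0)\Big)[y-y_0,\dots,y-y_{k-1}]\dif s
\]
is a polynomial of degree less than $n$ that agrees with $f$ at every $y_i$; see \cite{Ker,Mic}. Hence $m(f)=m(\Pi f)$. Replacing all the $y_i$ by $z$ turns $\Pi f$ into the Taylor polynomial of $f$ at $z$, on which $m$ takes the value $R_m(\partial)f(z)$. This replacement changes each coefficient in powers of $y-z$ by at most $C\rho\|f\|_{C^n(U)}$.

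(ii) By (i), the map $m\mapsto R_m$ is injective. The spaces of symbols therefore have dimension $n'$, and a subsequence converges in the Grassmannian. The symbol of the measure $(y-z)_k\,m$ differs from $\partial_kR_m$ only by terms involving moments of order $n$. By (i), these moments are $O(\rho[m])$. So the limit space is invariant.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:dim}]
(i) For the polynomial $|\xi|^{2p}$ itself the count is classical \cite{Rez}; we need it for all multiples. Let $f$ be the top-degree part of the given multiple. It is a form of degree $N\ge2p$ divisible by $|\xi|^{2p}$. Let $r(j)$ be the rank of the map $g\mapsto g(\partial)f$ on forms of degree $j$. Comparing top-degree parts shows that the space has dimension at least $\sum_jr(j)$. Also $r(j)=r(N-j)$, since both are the rank of the pairing $(g,g')\mapsto(gg')(\partial)f$. It suffices to prove that the map is injective for $j\le p$, because then
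\[
\sum_{j\le p}r(j)+\sum_{j\le p-1}r(N-j)=\binom{p+d}d+\binom{p+d-1}d=L .
\]

Injectivity is clear if $d=1$. If $d\ge2$, then $P=|\xi|^2$ is prime in $\bR[\xi]$. Let $g\neq0$ have degree $j\le p$. Write $f=P^af_1$ and $g=P^bg_1$, where $P$ divides neither $f_1$ nor $g_1$, and $a\ge p$. The identity
\[
\Delta(P^af_1)=P^{a-1}\big(2a(2a+d-2+2\deg f_1)f_1+P\Delta f_1\big)
\]
shows that $\Delta^bf=P^{a-b}f_2$, where $P$ does not divide $f_2$. Put $e=\deg g_1\le a-b$. By Leibniz's rule,
\[
g(\partial)f=\frac{(a-b)!}{(a-b-e)!}\,P^{a-b-e}g_1(2\xi)f_2\pmod{P^{a-b-e+1}},
\]
and this is not zero.

(ii) Let $V_i$ be the space of coefficients of $\tau^i$ in those elements of $V$ that are divisible by $\tau^i$. Each $V_i$ is an invariant space of polynomials in $\xi$, and $\dim V=\sum_i\dim V_i$. Differentiation in $\tau$ gives $V_{i+1}\subset V_i$. In a nonzero multiple of $\tau^k\Psi_\theta$, the lowest power of $\tau$ is at least $k$, and its coefficient is a multiple of $|\xi|^{2p}$. By (i), $V_0,\dots,V_k$ have dimension at least $L$.

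For the last claim, let $N$ be the largest degree in $V$. On polynomials $g$ of degree at most $N$, consider the linear map
\begin{equation}\label{eq:pencil}
g\longmapsto\tau^k(\tau^q-c|\xi|^{2p})\,g\pmod V .
\end{equation}
Its maximal minors are polynomials in $c$. By assumption they vanish for infinitely many $c$, and hence also for $c=0$. So $V$ contains a nonzero multiple of $\tau^{k+q}$, and $V_{k+1},\dots,V_{k+q}$ are all nonzero.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:key}}\label{app:key}

We pass to subsequences freely; this does not change the clusters or the spaces $V_A$. Let $O=\bR^d\setminus\{0\}$.

\smallskip\noindent\textit{Step 1: the dominant cluster.}
Let $m_B$ be the restriction of a measure $m$ to a cluster $B$, and define its size as $s_B(m)=t_B^\gamma[\Lambda_Bm_B]$, with base point $o$. On $\{1/2\le t\le2\}$, the $C^n$ norm of $(t,x)\mapsto t|\omega|^\alpha e^{\ii\omega\cdot x-\theta t|\omega|^\alpha}$ is at most
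\begin{equation}\label{eq:envelope}
C|\omega|^\alpha(1+|\omega|)^Ce^{-\theta_-|\omega|^\alpha/2},
\end{equation}
and this function belongs to $\cH$. By Lemma~\ref{lem:coalesce}(i) and \eqref{eq:scaling}, for large $j$,
\begin{equation}\label{eq:sizes}
S(m)\le C\max_Bs_B(m).
\end{equation}
We can therefore choose measures $m=m_j$ on $D_j$ with $\max_Bs_B(m_j)=1$ and $\|m_j\|_{\theta_j}\to0$. We may assume that the maximum is always attained at the same cluster $A$. Replacing $m_j$ by $t_A^\gamma\Lambda_Am_j$ preserves the norms and the sizes, so we may also assume that $z_A=o$. Then
\begin{equation}\label{eq:norm}
[m_A]=1,\qquad[\Lambda_Bm_B]\le t_B^{-\gamma}\ \text{ for all }B,\qquad F_{\theta_j}m_j\to0\ \text{ in }L^2_{\rm loc}(O).
\end{equation}

\smallskip\noindent\textit{Step 2: the contribution of each cluster.}
We use Lemma~\ref{lem:coalesce}(i) and the identity $F_\theta m_B(\omega)=e^{\ii\omega\cdot x_B}F_\theta(\Lambda_Bm_B)(t_B^{1/\alpha}\omega)$. All estimates in this step are locally uniform in $O$. There are three cases.

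If $t_B\to0$, we call $B$ \emph{early}. For $|\omega'|\le1$, the $C^n$ norm of $e^{\ii\omega'\cdot x}(1-e^{-\theta t|\omega'|^\alpha})$ near $o$ is at most $C|\omega'|^\alpha$. Since $\gamma<1$,
\[
|F_{\theta_j}m_B(\omega)|\le Ct_B^{1-\gamma}|\omega|^\alpha\to0 .
\]

If $t_B\to\infty$, we call $B$ \emph{late}. Then
\[
\big|F_{\theta_j}m_B(\omega)-m_B(e^{\ii\omega\cdot x})\big|\le C(1+t_B^{1/\alpha}|\omega|)^Ce^{-\theta_-t_B|\omega|^\alpha/2}\to0 .
\]

Otherwise $t_B\to\bar t_B\in(0,\infty)$. The symbols of $m_B$ at $z_B$ are then bounded, and we may assume that they converge to a polynomial $R_B$. Thus
\[
F_{\theta_j}m_B(\omega)=e^{\ii\omega\cdot x_B}\big(G_B(\omega)+o(1)\big),\qquad
G_B(\omega):=R_B(0,\ii\omega)-R_B(-\theta|\omega|^\alpha,\ii\omega)e^{-\theta\bar t_B|\omega|^\alpha}.
\]
If $|x_B|\to\infty$, this tends to zero weakly, by the Riemann--Lebesgue lemma. If $x_B\to\bar x_B\in\bR^d$, we call $B$ \emph{near}. Distinct near clusters have distinct limits $(\bar t_B,\bar x_B)$. The cluster $A$ is near, and $0\neq R_A\in V_A$.

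Let $\nu_j$ be the projection to $\bR^d$ of the sum of the late $m_B$, and let $\wh\nu_j(\omega)=\nu_j(e^{\ii\omega\cdot x})$. By \eqref{eq:norm} and the three cases above, $\wh\nu_j$ is bounded in $L^2_{\rm loc}(O)$, and
\begin{equation}\label{eq:weak}
\wh\nu_j+\sum_{B\text{ near}}e^{\ii\omega\cdot\bar x_B}G_B\longrightarrow0\quad\text{weakly in }L^2_{\rm loc}(O).
\end{equation}

\smallskip\noindent\textit{Step 3: the late points.}
We may assume that the sites of the late points, and their differences, converge in $\bR^d\cup\{\infty\}$. Put two sites in the same group if their difference tends to zero. Write $\nu_j=\sum_\Gamma\nu_\Gamma$ accordingly, choose a base point $y_\Gamma$ in each group, and let $M_j=\max_\Gamma[\nu_\Gamma]$. By Lemma~\ref{lem:coalesce}(i),
\[
\wh\nu_\Gamma(\omega)=e^{\ii\omega\cdot y_\Gamma}\big(R_{\nu_\Gamma}(\ii\omega)+o(M_j)\big).
\]
Suppose that $M_j\to\infty$ along a subsequence, with the maximum attained at $\Gamma_0$. Then $M_j^{-1}e^{-\ii\omega\cdot y_{\Gamma_0}}\wh\nu_j\to0$ in $L^2_{\rm loc}(O)$. On the other hand, a subsequence converges weakly to a finite sum $\sum_yr_y(\ii\omega)e^{\ii\omega\cdot y}$, where the $y$ are distinct, the $r_y$ are polynomials, and $r_0\ne0$. This contradicts Lemma~\ref{lem:indep}(i).

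So $M_j$ is bounded, and we may assume that the symbols of all the $\nu_\Gamma$ converge. From now on, $r_y$ denotes the limit symbol of the group that tends to $y\in\bR^d$, and $r_y=0$ if there is no such group. Groups that escape to infinity contribute nothing to the weak limit, and \eqref{eq:weak} becomes
\begin{equation}\label{eq:limit}
\sum_yr_y(\ii\omega)e^{\ii\omega\cdot y}+\sum_{B\text{ near}}e^{\ii\omega\cdot\bar x_B}G_B(\omega)=0,\qquad\omega\ne0 .
\end{equation}

\smallskip\noindent\textit{Step 4: conclusion.}
Apply Lemma~\ref{lem:indep} to \eqref{eq:limit}. The terms with positive time give $R_B(-\theta|\omega|^\alpha,\ii\omega)=0$ for every near $B$. Since $R_A\ne0$, the order $\alpha$ is rational, and $\Psi_\theta$ divides $R_B$ for every near $B$. The terms with time zero and site zero give
\begin{equation}\label{eq:marginal}
-R_A(0,\xi)=r_0(\xi)+\sum_{B\ne A\text{ near},\ \bar x_B=0}R_B(0,\xi).
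\end{equation}
If $R_A(0,\cdot)=0$, then $\tau$ divides $R_A$. As $\tau$ and $\Psi_\theta$ are coprime, (a) holds.

Otherwise $R_A(0,\cdot)$ is a nonzero multiple of $|\xi|^{2p}$. Let $n_A'$ be the number of points outside $A$ whose sites tend to $0$. The right side of \eqref{eq:marginal} is a limit of symbols at $0$ of measures carried by the sites of these points. By Lemma~\ref{lem:coalesce}(ii), it lies in an invariant space of dimension at most $n'_A$. Lemma~\ref{lem:dim}(i) gives $n_A'\ge L$, which is (b).

If the times stay in a compact subset of $(0,\infty)$, there are no late clusters. In the second case \eqref{eq:marginal} then forces $R_B\ne0$ for some near $B\ne A$. The polynomial $R_B(\tau/\bar t_B,\xi/\bar t_B^{1/\alpha})$ belongs to $V_B$. It is divisible by $\Psi_\theta$, because $\Psi_\theta(r\tau,r^{1/\alpha}\xi)=r^q\Psi_\theta(\tau,\xi)$. \qed

\subsection{Proof of Proposition~\ref{prop:interp}}\label{app:interp}

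Suppose that $\lambda(E(D_j,K_j))\ge\eta>0$ with $K_j\to\infty$. As in the proof of Theorem~\ref{th:kappa}, we may assume that $(D_j)$ is prepared, and that there is an infinite set $E$ each of whose points is the limit of a sequence $\theta_j\in E(D_j,K_j)$. The times are bounded, so $\|m\|_\theta\le C|m|$. Hence $\kappa_{\theta_j}(D_j)\to\infty$ along each such sequence.

\smallskip\noindent\textit{Step 1: the limit space.}
Apply Proposition~\ref{prop:key} to each $\theta\in E$. If its strengthened alternative (b) occurred infinitely often, Lemma~\ref{lem:dim} would give two clusters of at least four points each. So (a) occurs for infinitely many $\theta$, and $D_j$ is a single cluster of seven points. Call its space $V$.

Let $0\neq\tau(\tau-\theta\xi^2)g\in V$, and let $\tau^a\xi^b$ be its leading monomial in the lexicographic order with $\xi>\tau$. Then $a\ge1$ and $b\ge2$. The derivatives of orders $(i,k)$ with $i\le a$ and $k\le b$ have distinct leading monomials, so $(a+1)(b+1)\le7$. Hence $(a,b)=(1,2)$ and $g$ is constant. Using two values of $\theta$, we find $\tau^2,\tau\xi^2\in V$, and therefore
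\[
V=\operatorname{span}\{1,\xi,\xi^2,\tau,\tau\xi,\tau\xi^2,\tau^2\}.
\]

By \eqref{eq:scaling}, and since the times lie in $[T_0,T]$, we may assume that the base point of the cluster is $o\in D_j$. Let $\rho=\rho_j\to0$ be the Euclidean diameter of $D_j$, and use the coordinates $(s,x)$ with $s=t-1$. Put
\[
\cB=\{1,x,x^2,s,sx,sx^2,s^2\}.
\]
By the form of $V$, for large $j$ the norms $[m]$ and $\max_{b\in\cB}|m(b)|$ are uniformly equivalent on the measures on $D_j$. In particular, $\cB$ is a basis of the functions on $D_j$, and the dual basis consists of measures $b^*$ with $[b^*]\le C$. We write $e_1=(sx^2)^*$ and $e_2=(s^2)^*$.

\smallskip\noindent\textit{Step 2: testing with heat polynomials.}
Let $H_k^\theta=\sum_i(\theta s)^i\partial_x^{2i}x^k/i!$. We claim that for every $k\ge0$, all $\theta\in\Theta$ and all measures $m$ on $D_j$,
\begin{equation}\label{eq:heatpoly}
|m(x^k)|+|m(H_k^\theta)|\le C_k\big(\|m\|_\theta+\rho^3[m]\big).
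\end{equation}
For complex $\psi\in C_c^\infty(\bR\setminus\{0\})$ put $f_\psi(t,x)=\int\psi(\omega)e^{\ii\omega x}(1-e^{-t\omega^2})\dif\omega$. Suppose that a polynomial $R$ satisfies $R(\partial)f_\psi(o)=0$ for all $\psi$. Then $R(0,\ii\omega)=R(-\omega^2,\ii\omega)e^{-\omega^2}$. By Lemma~\ref{lem:indep}, $\tau(\tau-\xi^2)$ divides $R$, so $R(\partial)$ annihilates $x^k$ and $H_k^1$. By finite-dimensional duality, each of these two polynomials has the same Taylor polynomial of degree $9$ at $o$ as some $f_\psi$.

Now replace $x$ by $x/\sqrt\theta$ and multiply by $\theta^{k/2}$. This fixes $x^k$ and turns $H_k^1$ into $H_k^\theta$. By the Cauchy--Schwarz inequality in $\cH$, the value of $m$ on the transformed $f_\psi$ is at most $C_k\|m\|_\theta$. The remainder vanishes to order $10$ at $o$, so its $C^7$ norm on the ball of radius $\rho$ is $O(\rho^3)$. Lemma~\ref{lem:coalesce}(i) gives \eqref{eq:heatpoly}.

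We have $H_2^\theta=x^2+2\theta s$, $H_3^\theta=x^3+6\theta sx$ and $H_4^\theta=x^4+12\theta sx^2+12\theta^2s^2$. Hence \eqref{eq:heatpoly} bounds the values of $m$ on $1,x,x^2,s,sx$ and $sx^2+\theta s^2$. In other words,
\begin{equation}\label{eq:structure}
\big[m-\theta^{-1}m(sx^2)\,(\theta e_1-e_2)\big]\le C\big(\|m\|_\theta+\rho^3[m]\big).
\end{equation}

\smallskip\noindent\textit{Step 3: the design would be accurate beyond second order.}
Take $\theta\in E$, a corresponding sequence $\theta_j$, and measures $m_j$ that violate \eqref{eq:interp}, normalized by $[m_j]=1$. By \eqref{eq:sizes}, $\|m_j\|_{\theta_j}^3|m_j|^2\to0$, and in particular $\|m_j\|_{\theta_j}\to0$. Then \eqref{eq:structure} gives $c\le|m_j(sx^2)|\le\rho^3|m_j|$. It follows that
\[
\|m_j\|_{\theta_j}=o(\rho^2).
\]

We write $\equiv$ for equality up to $o(\rho^2)$; for measures, the error is taken in the norm $[\,\cdot\,]$. Two sequences of measures are related by $\equiv$ as soon as their values on $\cB$ are. By Lemma~\ref{lem:coalesce}(i), the same is then true of their values on every fixed polynomial.

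From \eqref{eq:heatpoly} and \eqref{eq:structure} we get, for each $k$,
\[
(\theta_je_1-e_2)(x^k)\equiv0,\qquad(\theta_je_1-e_2)(H_k^{\theta_j})\equiv0 .
\]
The left sides are polynomials in $\theta_j$, of degree bounded in terms of $k$. The relations hold along sequences with infinitely many different limits, so by Lagrange interpolation every coefficient is $o(\rho^2)$. Reading off the coefficients gives, for all $i,k\ge0$,
\begin{equation}\label{eq:relations}
e_1(x^k)\equiv e_2(x^k)\equiv0,\qquad(i+1)\,e_1(s^ix^k)\equiv k(k-1)\,e_2(s^{i+1}x^{k-2}).
\end{equation}
Equivalently, up to $o(\rho^2)$, both measures annihilate polynomials in $x$, and $e_1(\partial_sf)=e_2(\partial_x^2f)$ for every polynomial $f$.

This last form is preserved by bounded shifts of the origin. A shift also preserves the span of $\cB$ and the coefficients of $sx^2$ and $s^2$ in its elements, so it does not change $e_1$ and $e_2$. We move the origin to $(e_2(s^3)/3,\,e_2(s^2x))$, and from now on $\cB$ and $b^*$ refer to the new coordinates. In addition to \eqref{eq:relations} we then have
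\begin{equation}\label{eq:centered}
e_2(s^3)=e_2(s^2x)=0 .
\end{equation}

\smallskip\noindent\textit{Step 4: no real design has this accuracy.}
Taking $i=0$ in \eqref{eq:relations} gives $e_2(sx^k)\equiv0$ for all $k$. Together with $e_2(x^k)\equiv0$ and \eqref{eq:centered}, this shows that the measure $xe_2$ is $\equiv0$ on $\cB$. So $e_2(f)\equiv0$ for every monomial $f$ divisible by $x$. By \eqref{eq:relations}, $e_1(s^ix^k)\equiv0$ whenever $k\ne2$.

It follows that the measure $se_2-x^2e_1$ is $\equiv0$ on monomials divisible by $x$. On the others, \eqref{eq:relations} gives
\[
(se_2-x^2e_1)(s^i)\equiv\frac{i-1}{i+1}\,e_2(s^{i+1}).
\]
The right side is zero for $i=0,1,2$. Hence the measure is $\equiv0$ on $\cB$, and therefore on every $s^i$. We conclude that $e_2(s^{i+1})\equiv0$ and $e_1(s^ix^2)\equiv0$ for all $i\ge2$.

We have shown that, up to $o(\rho^2)$, the numbers $e_1(f)$ and $e_2(f)$ are the coefficients of $sx^2$ and $s^2$ in any fixed polynomial $f$. If $b\in\cB$ divides $sx^2$, comparing values on $\cB$ gives $b^*\equiv(sx^2/b)\,e_1$. Thus, for every $b\in\cB$, the number $b^*(f)$ is the coefficient of $b$ in $f$, up to $o(\rho^2)$.

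We finish as in Hermite's method for counting real roots. Compute the trace of multiplication by $s^2+x^2$ on the functions on $D_j$, first in the basis of indicator functions and then in the basis $\cB$:
\[
\sum_{(s,x)\in D_j}(s^2+x^2)=\sum_{b\in\cB}b^*\big((s^2+x^2)\,b\big)\equiv0 .
\]
But $D_j$ has diameter $\rho$, so the left side is at least $\rho^2/2$. This contradiction completes the proof. \qed

\subsection{Proof of the lower bounds in Theorem~\ref{th:bounded}}\label{app:bounded}

Lemma~\ref{lem:tight} and the proof of \eqref{eq:strong} use only the form \eqref{eq:var} of the variances, their positivity, and Theorem~\ref{th:kappa}(i). We establish these for the interval.

Add to a design of $n$ points its mirror image under $x\mapsto-x$. This gives $2n$ points on $(0,T]\times(\bR/2\pi\bZ)$. Extend each measure $m$ to an odd measure $\tilde m$ on the doubled design. By \eqref{eq:series}, the first formula in \eqref{eq:var} holds with
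\[
\|m\|_\theta^2=\frac1{4\pi}\sum_{k\in\bZ\setminus\{0\}}k^{-4}|F_\theta\tilde m(k)|^2 ,
\]
and we define $S$ and $\kappa$ with this norm. For $d=1$ and $\alpha=2$, Lemma~\ref{lem:indep}(i) remains true if $\omega$ runs over the nonzero integers and the sites are taken modulo $2\pi$. The proof is the same, with averages over integers, and with the remark that $R_k(-\theta\omega^2,\ii\omega)$ is a polynomial in $\omega$. In particular, the variances are positive.

Prepare a sequence of doubled designs as in Section~\ref{sec:analytic}, representing differences of sites in $(-\pi,\pi]$. A cluster that is its own mirror image lies within $o(\sqrt{t_A})$ of the axis $x=0$ or $x=\pi$, and we place its base point on that axis. The symbols of odd measures on such a cluster are odd in $\xi$. Any other cluster is at distance at least $c\sqrt{t_A}$ from both axes, where $c>0$ depends on the sequence.

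The bound \eqref{eq:sizes} still holds, with $\gamma=3/4$. This follows from \eqref{eq:envelope} and
\[
\sum_{k\ne0}t^2(1+\sqrt t\,|k|)^{2C}e^{-\theta_-tk^2}\le C't^{3/2}.
\]
Suppose that $\theta_j\to\theta$ and $\kappa_{\theta_j}(D_j)\to\infty$, and choose the measures and the dominant cluster $A$ as in Appendix~\ref{app:key}. There are two cases.

If $t_A\to0$, then after rescaling the frequencies form the lattice $\eta_j\bZ$, where $\eta_j=\sqrt{t_A}\to0$. Integrals in $\omega$, including those defining $L^2_{\rm loc}(O)$ and weak convergence, become Riemann sums over this lattice. The pointwise estimates of Step~2 are unchanged. The Riemann--Lebesgue lemma is replaced by the following consequence of Poisson summation: for $\varphi\in C_c^\infty(\bR)$,
\[
\eta_j\sum_{\omega\in\eta_j\bZ}e^{\ii\omega y_j}\varphi(\omega)\to0\qquad\text{if }|y_j|\to\infty\text{ and }|y_j|\le\pi/\eta_j .
\]
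The remaining Riemann sums converge to the corresponding integrals, so Steps 2 and 3 again give \eqref{eq:limit}.

If $t_A$ stays bounded below, we do not rescale. Since $t\le T$ and the circle is compact, every cluster is early or near. Then \eqref{eq:limit} holds at each nonzero integer, with all $r_y=0$, and we use the integer version of Lemma~\ref{lem:indep}(i).

In both cases Step~4 yields a nonzero $R_A\in V_A$ divisible by $\tau-\theta\xi^2$. Moreover, $R_A(0,\cdot)$ lies in an invariant space of dimension at most $n_A'$. Here $n'_A$ counts the points of the doubled design, outside $A$, whose sites are within $o(\sqrt{t_A})$ of $x_A$. If the conclusion of Theorem~\ref{th:kappa}(i) fails, this happens for infinitely many $\theta$ with the same $A$, and with $R_A(0,\cdot)$ either always zero or always nonzero.

If $A$ is not its own mirror image, Lemma~\ref{lem:dim} gives $|A|+n_A'\ge7$. All these points lie in the same open half of the circle, so $n\ge7$. This is the only possibility when the sites stay in a compact subinterval of $(0,\pi)$.

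If $A$ is its own mirror image, then $R_A$ is odd in $\xi$, and so it is divisible by $\xi\tau^k(\tau-\theta\xi^2)$. Here $k=1$ if $R_A(0,\cdot)=0$, and $k=0$ otherwise. Repeat the proof of Lemma~\ref{lem:dim}(ii) with an extra factor $\xi$ in \eqref{eq:pencil}. The spaces $V_0,\dots,V_k$ contain a nonzero multiple of $\xi^3$, so each has dimension at least $4$. The space $V_{k+1}$ contains a nonzero multiple of $\xi$, so it has dimension at least $2$. If $k=1$, this gives $|A|\ge10$. If $k=0$, it gives $|A|\ge6$, and also $n_A'\ge4$ because $\xi^3$ divides $R_A(0,\cdot)$. In either case $2n\ge10$.

Thus the conclusion of Theorem~\ref{th:kappa}(i) holds for $n\le4$, and for $n\le6$ when the sites stay in a compact subinterval. \qed

\subsection{Auxiliary results}

\begin{lemma}\label{lem:stencil}
There are nodes $y_1=0,y_2,\dots,y_{L'}\in\bR^d$ and nonzero real weights $c_l$ such that $\sum_lc_lf(y_l)=\Delta^pf(0)$ for all polynomials $f$ of degree at most $2p$. One can take $L'\le(2p+1)^d$ in general, and $L'\le L$ if $d\le2$ or $p=1$.
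\end{lemma}
\begin{proof}
For such $f$ the function $\Delta^pf$ is constant. We may therefore discard the nodes of zero weight and translate one of the others to the origin. Tensor product interpolation on $\{0,\dots,2p\}^d$ gives the general bound, which equals $L$ when $d=1$.

If $p=1$, let $v_0,\dots,v_d$ be the vertices of a regular simplex inscribed in the unit sphere. Then $\sum_iv_i=0$ and $\sum_iv_iv_i^\top=\frac{d+1}dI$. For quadratic $f$ this gives $\sum_if(v_i)-(d+1)f(0)=\frac{d+1}{2d}\Delta f(0)$, with $d+2=L$ nodes.

If $d=2$, we use an instance of the Euler--Jacobi formula. Put $\zeta=x_1+\ii x_2$. Each of $\operatorname{Re}\zeta^{p+1}$ and $\operatorname{Im}\zeta^{p+1}$ is a product of $p+1$ real linear forms, and no two of these $2p+2$ forms are proportional. Add constants to the forms so that no three of the resulting lines meet. The two products then have a common zero set $X$ of $(p+1)^2=L$ real points.

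On $X$, both $\zeta^{p+1}$ and $\bar\zeta^{p+1}$ agree with polynomials of degree at most $p$. Hence every polynomial agrees on $X$ with a combination of the monomials $\zeta^a\bar\zeta^b$, $a,b\le p$, of no higher degree, and the degree drops if we start from a monomial outside this list. These $(p+1)^2$ monomials therefore form a basis of the functions on $X$. The coefficient of $(\zeta\bar\zeta)^p$ in this basis is a complex measure on $X$. It annihilates every monomial in $\zeta,\bar\zeta$ of degree at most $2p$ except $(\zeta\bar\zeta)^p$. On polynomials of degree at most $2p$ it is thus a positive multiple of $\Delta^pf(0)$, and its real part gives the weights.
\end{proof}

\end{document}
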